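# The Price of Edge Classes: Tight Worst-Case Bounds for Quickest Misinformation Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The QuickStop detector of Wei, Kang, Wang and Ying sorts retweets into $C$ edge classes and runs a Markov likelihood ratio test on the labels. This paper determines how much the sorting can cost. Raw edge profiles follow one of two known Markov chains on $n$ states with positive transition probabilities. Efficiency is the optimal Bayes cost with raw profiles divided by the cost with labels, as the propagation cost tends to zero.

If all transition probabilities are within a fixed factor $\kappa$ of $1/n$ and $3\le C\le n$, the worst-case efficiency of the best fixed classifier is $\Theta(\ln C/n+C^2/n^2)$. QuickStop attains this order with a suitable classifier and retuned thresholds. Letting the classifier depend on past labels raises the worst case to $\Theta(C/n)$. As $\kappa\downarrow1$ and $C\to\infty$ we also obtain the leading constants, except for fixed classifiers with $C\asymp\sqrt{n\ln n}$. Over all positive chains, the two worst cases are $(C-1)(C-2)/n^2$ and $(C-1)^2/n^2$, up to a factor $1+O(1/n)$.

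## 1. Introduction

A false story reaches more people with every retweet that a detector waits for. Wei et al. [1] turned this concern into an optimal stopping problem in which delay is charged only when the story is false. Their algorithm, QuickStop, maps the features of each retweet edge to one of a few classes and fits a Markov chain to the classes under each hypothesis. It stops when the posterior crosses a threshold.

When the fitted model is correct, the stopping rule is optimal. Any improvement must therefore come from the classes or from the model of the labels. Wei et al. chose four classes by experiment: four worked much better than two, and eight brought no visible gain. This leaves three questions open.

- How much can be lost by using $C$ classes, even with the best classifier?
- Can a richer model of the labels recover the loss?
- Does it help to change the classifier while the story spreads?

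For independent observations, a few classes lose only a logarithmic factor, whatever the size of the raw alphabet, and adapting the classifier gains at most a constant factor [2, 3, 4]. We show that both conclusions fail for Markov observations, and we find the rates that replace them. All results concern known positive chains on $n$ raw profiles and vanishing propagation cost. A chain is $\kappa$-*balanced* if its transition probabilities are within a factor $\kappa$ of $1/n$.

- **Lower Bound:** We construct balanced chains whose divergence rate is bounded below, but on which every fixed classifier has efficiency $O(\ln C/n+C^2/n^2)$. The bound holds however the labels are processed, so it covers higher-order models, exact filtering and neural networks.

- **Algorithm and Analysis:** For every balanced pair with $\kappa$ fixed and $3\le C\le n$, QuickStop achieves this order with a suitable classifier and retuned thresholds. The main tool is a sharp inequality for block averages of an arbitrary matrix.

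- **Value of Feedback:** Under the same assumptions, adaptive classifiers have worst-case efficiency $\Theta(C/n)$. On our example they beat every fixed classifier by a factor of order $\min\{C/\ln C,\ n/C\}$, which reaches $\sqrt{n/\ln n}$.

- **Unbalanced Chains:** Without balance, we determine both worst cases up to a factor $1+O(1/n)$.

We also show that a jump from two classes to four, followed by a plateau, can occur when four classes keep almost none of the information. Section 6 discusses earlier work and the sources of our techniques.

## 2. Model and Problem Statement

The $k$th retweet has a *raw profile* $X_k\in[n]$, where $n\ge3$. One may think of a finely discretized feature vector of the edge. Under $H_0$ (news) and $H_1$ (misinformation), $\{X_k\}$ is a Markov chain with transition matrix $P_0$ and $P_1$, respectively. The matrices are known, distinct and entrywise positive, and $X_1$ is uniform under both. This is the model of [1] with $n$ classes.

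For a positive stochastic matrix $P$, let $\mu_P$ be its stationary law and let $\nu_P(x,y)=\mu_P(x)P(x,y)$. We write $\mu_i,\nu_i$ when $P=P_i$. The divergence rate is
$$I(P,Q)=\sum_{x,y}\nu_P(x,y)\ln\frac{P(x,y)}{Q(x,y)},\qquad I=I(P_1,P_0).$$
We call $P$ $\kappa$-balanced if $\kappa^{-1}\le nP(x,y)\le\kappa$ for all $x,y$.

A detector has an almost surely finite stopping time $T\ge1$ and a decision $\delta_T$. As in [1], its cost is
$$R=c_{\rm I}\pi_0{\Pr}_0(\delta_T=1)+c_{\rm II}\pi_1{\Pr}_1(\delta_T=0)+c\,\pi_1E_1[T].$$
The priors $\pi_i$ and the error costs are positive and fixed. We compare four families of detectors.

- **Raw:** The detector sees $X_k$.
- **Adaptive (ad):** It sees only $Z_k=f_k(X_k)\in[C]$, where $f_k$ may depend on $Z_1,\dots,Z_{k-1}$.
- **Fixed (fix):** It sees only $Z_k=f(X_k)\in[C]$, for one classifier $f$ of its choice.
- **QuickStop (qs):** It uses a fixed classifier, and stops when
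$$\Pi_{k+1}=\frac{\Pi_k\alpha_1(Z_{k+1}|Z_k)}{\Pi_k\alpha_1(Z_{k+1}|Z_k)+(1-\Pi_k)\alpha_0(Z_{k+1}|Z_k)},\qquad \Pi_1=\pi_1,\tag{1}$$
leaves an interval of its choice. Here $\alpha_i(b|a)=\nu_i(a\times b)/\mu_i(a)$ for classes $a,b\subseteq[n]$, which is what the training step of [1] estimates on long traces.

The first three families have unlimited memory and computation. Randomization cannot lower a Bayes cost, so we take detectors to be deterministic. The labels need not form a Markov chain, so (1) need not be the true posterior.

Let $R_\bullet(c)$ be the infimum of the cost over a family. Its *efficiency* is
$$\rho_\bullet=\liminf_{c\downarrow0}\frac{R_{\rm raw}(c)}{R_\bullet(c)}.$$
Thus $\rho_{\rm qs}\le\rho_{\rm fix}\le\rho_{\rm ad}\le1$. We write $\rho^*_\bullet(n,C,\kappa)$ for the infimum of $\rho_\bullet$ over $\kappa$-balanced pairs. The value $\kappa=\infty$ stands for all positive pairs.

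## 3. Limits of Quickest Detection with $C$ Edge Classes

### Balanced Chains

We begin with the hard example. Under news its profiles are independent and uniform. Under misinformation each transition probability is moved up or down according to a fixed random pattern.

**Theorem 1.** *For every $n\ge3$ and $1<\kappa<\infty$ there is a $\kappa$-balanced pair with $I\ge(\kappa-1)^2/(24\kappa^4)$ such that, for all $2\le C\le n$,*
$$\rho_{\rm fix}\le\kappa^6\,\frac{\big(C+\sqrt{2n\ln C}+3\sqrt n\big)^2}{n(n-2)},\qquad
\rho_{\rm ad}\le\kappa^6\,\frac{\big(\sqrt C+\sqrt{2\ln C}+3\big)^2}{n-2}.$$

The proof is in Appendix A.2. For fixed $\kappa$, the divergence rate stays bounded below as $n$ grows, yet four classes multiply the cost by $\Omega(n)$. The next theorem shows that no balanced pair is substantially worse.

**Theorem 2.** *There are absolute constants $\gamma(C)>0$, with $\gamma(C)\to1$ as $C\to\infty$, such that for $3\le C\le n$ every $\kappa$-balanced pair satisfies*
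$$\rho_{\rm qs}\ge\kappa^{-156}\gamma(C)\max\Big\{\frac{2\ln C}{n},\frac{C^2}{n^2}\Big\},\qquad
\rho_{\rm ad}\ge\kappa^{-156}\gamma(C)\,\frac Cn .$$

Section 4 gives the detector. We have not optimized the power of $\kappa$. Comparing the two theorems yields the worst-case efficiencies.

**Corollary 1.** *Let $3\le C\le n$.*

*(a) For fixed $1<\kappa<\infty$, with constants depending only on $\kappa$,*
$$\rho^*_{\rm qs}\asymp\rho^*_{\rm fix}\asymp\frac{\ln C}{n}+\frac{C^2}{n^2},\qquad \rho^*_{\rm ad}\asymp\frac Cn.$$

*(b) If $\kappa\downarrow1$ and $C\to\infty$, then $\rho^*_{\rm ad}\sim C/n$, and*
$$\rho^*_{\rm qs}\sim\rho^*_{\rm fix}\sim\begin{cases}2\ln C/n&\text{if }C^2=o(n\ln n),\\[2pt] C^2/n^2&\text{if }n\ln n=o(C^2).\end{cases}$$

So with a fixed classifier, the first-order recursion (1) already has the best worst-case order. Below $\sqrt{n\ln n}$ classes, adding classes helps only logarithmically, while with feedback it helps linearly.

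### Arbitrary Positive Chains

Without balance, each informative transition can occur on its own probability scale. The logarithmic term and most of the value of feedback then disappear.

**Theorem 3.** *For $n\ge3$ and $2\le C\le n$,*
$$\frac{(C-1)(C-2)}{n(n-1)}\le\rho^*_{\rm fix}(n,C,\infty)\le\frac{(C-1)(C-2)}{(n-1)(n-2)},$$
$$\frac{(C-1)^2}{n^2}\le\rho^*_{\rm ad}(n,C,\infty)\le\frac{(C-1)^2}{(n-1)(n-2)}.$$

The proof is in Appendix A.4. The first lower bound uses a variant of QuickStop that gives $C-1$ profiles their own classes, pools the rest, and skips the update after a pooled label. The first upper bound shows that two fixed classes carry no guarantee, even for $n=3$.

## 4. QuickStop with Designed Edge Classes

A *design* $\mathcal G$ consists of a partition $\mathcal A$ of $[n]$ into base classes and, for each $a\in\mathcal A$, a partition $\mathcal B_a$ of $[n]$ that refines $\mathcal A$. It *uses $C$ classes* if $|\mathcal B_a|\le C$ for all $a$. It is *fixed* if $\mathcal B_a=\mathcal A$ for all $a$. Its *cells* are the rectangles $a\times b$ with $b\in\mathcal B_a$, and they partition $[n]^2$.

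For a matrix $A$, let $\|A\|$ be its Frobenius norm and $A(a\times b)$ its sum over a rectangle. Let $A_{\mathcal G}$ be obtained by replacing each entry by the average over its cell. This is an orthogonal projection, and
$$\|A_{\mathcal G}\|^2=\sum_{\text{cells}}\frac{A(a\times b)^2}{|a||b|}.$$
We call each summand the *energy* of its rectangle. By Cauchy–Schwarz, splitting a rectangle never decreases the total energy.

**Theorem 4.** *There are absolute constants $\gamma(C)>0$, with $\gamma(C)\to1$, such that the following holds for $3\le C\le n$. Every real $n\times n$ matrix $A$ has a fixed design $\mathcal G$ and a design $\mathcal G'$, each using $C$ classes, with*
$$\|A_{\mathcal G}\|^2\ge\gamma(C)\max\Big\{\frac{2\ln C}n,\frac{C^2}{n^2}\Big\}\|A\|^2,\qquad
\|A_{\mathcal G'}\|^2\ge\gamma(C)\frac Cn\|A\|^2 .$$

The proof is in Appendix A.5. We apply the theorem to
$$B=W_{P_1}-W_{P_0},\qquad W_P(x,y)=n\nu_P(x,y)-\mu_P(x).$$

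**Algorithm 1: Class Design (Offline)**

1. Choose a design $\mathcal G$ for $B$ by Theorem 4.
2. On each cell $a\times b$, set $\alpha_i(b|a)=\nu_i(a\times b)/\mu_i(a)$ and $\ell=\ln\big(\alpha_1(b|a)/\alpha_0(b|a)\big)$.
3. Set $L=\ln(1/c)$ and $\theta=\kappa^{-144}$.

**Algorithm 2: Detection (Online)**

1. Set $S=0$, and let $a$ be the base class of the first retweet.
2. While $-L^2<\theta S<L$: obtain the class $b\in\mathcal B_a$ of the next retweet, add the value of $\ell$ on $a\times b$ to $S$, and replace $a$ by the base class containing $b$.
3. Declare misinformation if $S>0$, and news otherwise.

For a fixed design, $S+\ln(\pi_1/\pi_0)$ is the log-odds of (1). The detector is then QuickStop with different thresholds. The factor $\theta$ guards against overconfidence when the labels are not Markov.

**Proposition 1.** *For a $\kappa$-balanced pair and any design $\mathcal G$, Algorithm 2 has efficiency at least $\kappa^{-156}\|B_{\mathcal G}\|^2/\|B\|^2$.*

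The proof is in Appendix A.3. Proposition 1 and Theorem 4 together prove Theorem 2.

### 4.1 Computational and Memory Complexities

For each story, Algorithm 2 keeps one scalar and one class, and spends $O(1)$ operations per retweet. All stories share a table of at most $C^2$ scores. They also share a classifier table, of size $n$ for a fixed design and at most $Cn$ otherwise. Theorem 4 is an existence statement, and we make no claim about the time needed to find the design.

## 5. A Synthetic Example with a Plateau

One might stop adding classes once performance levels off. The following example shows that the level of such a plateau can be anywhere between zero and full efficiency.

**Theorem 5.** *Let $0<\beta<1$, $\zeta>0$ and $C_0\ge3$. For some $n$ there is a $2$-balanced pair such that $\rho_{\rm fix}<\zeta$ for $C=2$, while both $\rho_{\rm qs}$ and $\rho_{\rm fix}$ are within $\zeta$ of $\beta$ for every $3\le C\le C_0$.*

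The proof is in Appendix A.6. The pattern reported in [1] therefore does not by itself show that four classes are nearly sufficient. We make no claim about the actual loss on the Weibo data used there.

## 6. Related Work

The closest results are the reverse data-processing inequalities of Bhatt et al. [2], Pensia, Jog and Loh [3], and Kazemi, Pensia and Jog [4]. For independent samples, under mild conditions, [4] shows that $C$ labels multiply a sample complexity $s$ by $O(\max\{1,\ln s/C\})$. It also shows that sequential interaction gains at most a constant factor. Our geometric bins and our use of separated scales follow this line of work. The new difficulty is that the evidence lies in pairs of observations, while a classifier sees one at a time.

Villard and Bianchi [5] study quantized detection of a given correlated process in the limit of fine quantization. Work on lumping Markov chains addresses approximation of one chain [6], preservation of entropy [7], and the geometry of lumpable families [8]. Extensions of QuickStop treat propagation along several paths and more than two hypotheses [9, 10]. We know of no earlier tight worst-case bounds, in $n$ and $C$, for testing two Markov chains from their labels.

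The expression $C^2/n^2+\ln C/n$ is also the estimation rate for stochastic block models found by Gao, Lu and Zhou [11]. The union bound in Theorem 1 uses the same count of partitions. Theorem 4 goes in the opposite direction and holds for every matrix. Comparing rectangles with the largest singular value would lose logarithmic factors [12], which we avoid by passing to an extremal submatrix.

Several other ingredients are classical. Lemma 1 is a standard argument in the style of Wald and Chernoff [13], and Appendix A.3 uses Perron–Frobenius tilting of a Markov chain. In Appendix A.5, the random signs come from Littlewood's mixed-norm inequality [14], and the random spherical code comes from source coding [15].

## 7. Conclusions

We determined the worst-case cost of using $C$ edge classes, for known positive chains and vanishing propagation cost. On balanced chains with $C\ge3$, QuickStop with designed classes and retuned thresholds has the best worst-case order available to any fixed classifier. Feedback improves that order by a factor $\min\{C/\ln C,n/C\}$, and no more. The leading constant for fixed classifiers at $C\asymp\sqrt{n\ln n}$ and the correct dependence on $\kappa$ remain open.

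## A. Appendices

### A.1 From Divergence to Cost

For a score $\ell$ on $[n]^2$, put $S_k=\sum_{j=2}^k\ell(X_{j-1},X_j)$ and $\nu_1(\ell)=\sum_{x,y}\nu_1(x,y)\ell(x,y)$. Since $P_1$ is positive, the Poisson equation
$$\sum_yP_1(x,y)\big(\ell(x,y)+h(y)\big)=\nu_1(\ell)+h(x)$$
has a solution $h$. Under $H_1$, the process $S_k-(k-1)\nu_1(\ell)+h(X_k)$ is then a martingale with bounded increments. Hence, uniformly over stopping times with finite mean,
$$E_1S_T=\nu_1(\ell)E_1T+O(1).\tag{2}$$

Let $\mathcal D$ be the Kullback–Leibler divergence of the law of a detector's stopped observation sequence under $H_1$ from its law under $H_0$. Let $L=\ln(1/c)$.

**Lemma 1.**

*(a) If $\mathcal D\le JE_1T+O(1)$ uniformly over the detectors of a family with $E_1T<\infty$, then the family has efficiency at most $J/I$.*

*(b) Suppose that $J=\nu_1(\ell)>0$ and that the matrix $\big(P_0(x,y)e^{\ell(x,y)}\big)$ has spectral radius at most 1. Then stopping when $S_k\notin(-L^2,L)$, and deciding by the sign of $S_k$, has efficiency at least $J/I$.*

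*Proof.* In (a) we may assume $J>0$. A detector with cost at most $\pi_1cL/J$ has error probabilities $p_{\rm I},p_{\rm II}=O(cL)$. By data processing,
$$\mathcal D\ge(1-p_{\rm II})\ln(1/p_{\rm I})-\ln2\ge(1-o(1))L.$$
So every detector in the family costs at least $(1-o(1))\pi_1cL/J$.

In (b), $S_k\to\infty$ under $H_1$. Thus from each state some finite path has score above $L+L^2$. These paths have positive probability under both hypotheses, so $T$ has finite mean under both. The overshoot is bounded, and (2) gives $E_1T\le L/J+O(1)$.

Let $r$ be the positive right Perron vector of the matrix in (b). Then $e^{S_k}r(X_k)$ is a supermartingale under $H_0$, so $p_{\rm I}=O(e^{-L})=O(c)$. Azuma's inequality gives $\Pr_1(S_k\le-L^2)\le e^{-K(L^2+k)}$ for some $K>0$ and all large $L$. Summing over $k$ gives $p_{\rm II}=o(c)$. The cost is therefore at most $(1+o(1))\pi_1cL/J$.

For raw detectors, take $\ell=\ln(P_1/P_0)$. Then $\mathcal D=E_1S_T$, and both cost bounds apply with $J=I$. Hence $R_{\rm raw}\sim\pi_1cL/I$, and the lemma follows. ∎

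### A.2 Proof of Theorem 1

**Lemma 2.** *Let $P_0(x,y)=1/n$, and let $P_1(x,y)=(1+\epsilon A_{xy})/n$ be $\kappa$-balanced. For $w\in[n]$, put $A^w_{xy}=nP_1(w,x)A_{xy}$. Then*
$$\rho_{\rm fix}\le\kappa^4\max_{w,\mathcal G}\frac{\|A^w_{\mathcal G}\|^2}{\|A\|^2},$$
*where $\mathcal G$ ranges over fixed designs using $C$ classes. The same bound holds for $\rho_{\rm ad}$ if $\mathcal G$ ranges over designs with at most $C$ base classes in which every $\mathcal B_a$ consists of singletons.*

*Proof.* Extend the labelling rule to histories after stopping. Let $D_k$ be the divergence between the two conditional laws of $Z_{k+1}$ given $Z_1,\dots,Z_k$. Positivity of the chains makes $D_k$ bounded.

Fix $k\ge2$ and $Z_1,\dots,Z_{k-1}$. These determine the partition used at time $k$. The class $a$ of $X_k$ then determines the partition used at time $k+1$.

Under $H_0$, a class $b$ of the latter partition has probability $|b|/n$. Under $H_1$, given also $X_{k-1}=w$, it has probability $(1+e_b)|b|/n$, where
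$$e_b=\frac{\epsilon A^w(a\times b)}{n|b|P_1(w,a)},\qquad 1+e_b\ge\kappa^{-1}.$$
By Taylor's theorem,
$$\psi(s,t):=s\ln(s/t)-s+t=\frac{(s-t)^2}{2\xi}\quad\text{for some $\xi$ between $s$ and $t$.}\tag{3}$$
The divergence between these two laws is thus at most $\frac\kappa2\sum_b\frac{|b|}ne_b^2$. Average it over $a$, whose probability is $P_1(w,a)\ge|a|/(\kappa n)$. The result is at most
$$\frac{\kappa^2\epsilon^2}{2n^2}\sum_{a,b}\frac{A^w(a\times b)^2}{|a||b|}\le J:=\frac{\kappa^2\epsilon^2}{2n^2}\max_{w,\mathcal G}\|A^w_{\mathcal G}\|^2 .$$
In the adaptive case, the last step splits each $b$ into singletons.

Convexity of divergence removes the conditioning on $X_{k-1}$, so $E_1[D_k\mid Z_1,\dots,Z_{k-1}]\le J$. The event $\{T\ge k\}$ is determined by $Z_1,\dots,Z_{k-1}$. The chain rule now gives
$$\mathcal D=E_1\sum_{k=1}^{T-1}D_k\le O(1)+\sum_{k\ge2}E_1\big[\mathbb I_{\{T\ge k\}}D_k\big]\le O(1)+JE_1T.$$
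Finally, (3) and $\mu_1(x)\ge1/(\kappa n)$ give
$$I\ge\frac{\epsilon^2\|A\|^2}{2\kappa^2n^2}.\tag{4}$$
Lemma 1(a) completes the proof. ∎

Take independent uniform signs $\sigma_{xy}$, with row means $\bar\sigma_x$. Set
$$A_{xy}=(\sigma_{xy}-\bar\sigma_x)/2,\qquad\epsilon=1-1/\kappa.$$
The rows of $A$ sum to zero and $|A_{xy}|\le1$, so $P_1$ is stochastic and $\kappa$-balanced. We have $4\|A\|^2=n^2-n\sum_x\bar\sigma_x^2$, and the subtracted term has mean $n$. Thus, with probability at least $1/2$,
$$\|A\|^2\ge n(n-2)/4.\tag{5}$$

We use the following case of the inequality in [16]. If $\sigma$ is a vector of independent uniform signs and $\Gamma$ is a linear map of rank at most $d$ and operator norm at most 1, then
$$\Pr\big(|\Gamma\sigma|>\sqrt d+\sqrt{2t}\big)\le e^{-t}\qquad(t>0).$$

Fix $w$ and a design $\mathcal G$ with $d$ cells, and condition on row $w$ of $\sigma$. This fixes the multipliers $nP_1(w,x)\le\kappa$. Row $w$ of $A^w$ has norm at most $\kappa\sqrt n/2$. The contribution of the other rows to $A^w_{\mathcal G}$ is a linear image of independent signs, with rank at most $d$ and operator norm at most $\kappa/2$. So, except with probability $e^{-t}$,
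$$\|A^w_{\mathcal G}\|\le\frac\kappa2\big(\sqrt d+\sqrt{2t}+\sqrt n\big).$$

For each $C$, Lemma 2 involves at most $C^n$ designs of each of its two kinds. Take $t=n\ln C+\ln(8n^2)$ and a union bound over $C$, $w$ and these designs. Since $2\ln(8n^2)\le4n$, with probability at least $3/4$ all of them satisfy
$$\|A^w_{\mathcal G}\|\le\frac\kappa2\big(\sqrt d+\sqrt{2n\ln C}+3\sqrt n\big).\tag{6}$$

Some choice of signs therefore satisfies both (5) and (6). We have $d\le C^2$ in the fixed case and $d\le Cn$ in the adaptive case, so Lemma 2 gives the two efficiency bounds. The bound on $I$ follows from (4), (5) and $n\ge3$. ∎

### A.3 Proof of Proposition 1

For a design $\mathcal G$, put $\alpha_P(b|a)=\nu_P(a\times b)/\mu_P(a)$ and
$$I_{\mathcal G}(P,Q)=\sum_{\text{cells}}\nu_P(a\times b)\ln\frac{\alpha_P(b|a)}{\alpha_Q(b|a)}\ge0.$$
For the design whose cells are single entries, this is $I(P,Q)$.

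**Lemma 3.** *If $P$ and $Q$ are $\kappa$-balanced, then*
$$\kappa^{-8}\|(W_P-W_Q)_{\mathcal G}\|^2\le2I_{\mathcal G}(P,Q)\le\kappa^4\|(W_P-W_Q)_{\mathcal G}\|^2.$$
*In particular, $I_{\mathcal G}(P,Q)\le\kappa^{12}I(P,Q)$.*

*Proof.* Write $|\cdot|_1$ and $|\cdot|_2$ for norms under the uniform probability measure. For $(x,y)$ in a cell $a\times b$, define
$$u(x)=n\mu_P(a)/|a|,\qquad p(x,y)=n\alpha_P(b|a)/|b|.$$
Define $v$ and $q$ from $Q$ in the same way. All four functions take values in $[\kappa^{-1},\kappa]$. The functions $u,v$ and every row of $p,q$ have average 1. Put $d=u(p-q)$, $g=u-v$ and
$$F=n(W_P-W_Q)_{\mathcal G}=u(p-1)-v(q-1)=d+g(q-1).$$
Then $|F|_2=\|(W_P-W_Q)_{\mathcal G}\|$. Since $I_{\mathcal G}(P,Q)$ is the average of $u\,\psi(p,q)$, equation (3) gives
$$\kappa^{-2}|d|_2^2\le2I_{\mathcal G}(P,Q)\le\kappa^2|d|_2^2.\tag{7}$$

For a function $H$ on $[n]^2$, let $\mathsf MH(y)$ be its average over $[n]\times a'$, where $a'$ is the base class of $y$. The map $\mathsf M$ contracts both norms. Because each $\mathcal B_a$ refines $\mathcal A$, stationarity gives $\mathsf M(up)=u$ and $\mathsf M(vq)=v$. Hence $\mathsf MF=g$, and
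$$|d|_2\le|F|_2+(\kappa-1)|g|_2\le\kappa|F|_2.$$

For the reverse comparison, note that $g$ has mean zero. So for every constant $s$,
$$g=\mathsf Md+\mathsf M\big(g(q-s)\big).$$
Taking $s=1/\kappa$ gives $|g|_1\le|d|_1+(1-1/\kappa)|g|_1$, and therefore $|g|_1\le\kappa|d|_2$. Taking $s=1$ gives
$$|g|_2\le|d|_2+(\kappa-1)|g|_1\le\kappa^2|d|_2.$$
Thus $|F|_2\le|d|_2+(\kappa-1)|g|_2\le\kappa^3|d|_2$.

Together with (7), these bounds prove the first claim. The second follows because projection does not increase the norm. ∎

We now prove the proposition, assuming $B_{\mathcal G}\ne0$ since otherwise it is trivial. The score in Algorithm 1 satisfies $|\ell|\le2\ln\kappa$. So the matrix $(P_0e^{\theta\ell})$ has entries in $[\kappa^{-3}/n,\kappa^3/n]$. Let $\lambda$ and $r$ be its Perron eigenvalue and right eigenvector. The eigenvalue equation gives $r(x)/r(x')\le\kappa^6$. Consider the stochastic matrix
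$$P_*(x,y)=\frac{P_0(x,y)e^{\theta\ell(x,y)}r(y)}{\lambda r(x)}.$$
Entries in one row differ by a factor of at most $\kappa^{12}$, so $P_*$ is $\kappa^{12}$-balanced. By Lemma 3,
$$\nu_{P_*}(\ell)=I_{\mathcal G}(P_*,P_0)-I_{\mathcal G}(P_*,P_1)\le\kappa^{144}I(P_*,P_0).$$
The two marginals of $\nu_{P_*}$ agree, so the terms in $\ln r$ cancel from $I(P_*,P_0)$. This leaves
$$\ln\lambda=\theta\,\nu_{P_*}(\ell)-I(P_*,P_0)\le0.$$
Lemma 1(b) therefore applies to $\theta\ell$ and gives efficiency at least $\theta I_{\mathcal G}(P_1,P_0)/I$. By Lemma 3, this is at least $\kappa^{-156}\|B_{\mathcal G}\|^2/\|B\|^2$. ∎

### A.4 Proof of Theorem 3

**Lower bounds.** For a set $U$ of $C-1$ profiles, let $f_U$ give each member of $U$ its own class and pool the rest. For two such sets $U,U'$, define
$$\ell(x,y)=\mathbb I_{\{x\in U\}}\ln\frac{P_1(x,b)}{P_0(x,b)},\qquad b=\text{the class of $y$ under }f_{U'}.$$
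This score depends only on $f_U(x)$ and $f_{U'}(y)$, and the matrix $(P_0e^\ell)$ is stochastic. Since $\psi\ge0$,
$$\nu_1(\ell)\ge\sum_{x\in U,\,y\in U'}\mu_1(x)\,\psi\big(P_1(x,y),P_0(x,y)\big).$$
The same sum over all pairs equals $I$.

If $U=U'$ is uniformly random, each pair is included with probability at least $(C-1)(C-2)/(n(n-1))$. Choose $U$ attaining at least the mean, and apply Lemma 1(b).

For the adaptive bound, use $f_{U_k}$ at time $k$, with independent uniform sets $U_k$. Each pair is now included with probability $(C-1)^2/n^2$. Apply Lemma 1(b) to the positive chain $(X_k,U_k)$, which has the same divergence rate $I$. For each $c$, some realization of the sets costs no more than the average.

**The example.** Name the profiles $0,1,\dots,N$, where $N=n-1$. Call a transition between distinct nonzero profiles *informative*, and give these transitions distinct integer exponents $e(x,y)\ge2$. For small $\tau$ and distinct $x,y\ge1$, set
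$$P_0(0,x)=P_0(x,x)=\tau,\qquad P_0(x,y)=\tau^{e(x,y)}.$$
The remaining probability in each row goes to $0$. Obtain $P_1$ by adding $\epsilon\tau^{e(x,y)/2}$ to each informative entry and subtracting the same amount from the entry $(x,0)$.

Fix $m\ge3$. We let $\epsilon\to0$, then $\tau\to0$, and finally $m\to\infty$. A dot denotes the derivative in $\epsilon$ at zero.

As $\tau\to0$, each nonzero profile has stationary probability $(1+o(1))\tau$ under $P_0$. Its row has Fisher information $\sum_y\dot P(x,y)^2/P_0(x,y)=N-1+o(1)$. Hence
$$\lim_{\epsilon\to0}2I/\epsilon^2=(1+o(1))\,\tau N(N-1).\tag{8}$$

**Reduction to blocks.** Add $X_1,X_{m+1},X_{2m+1},\dots$ to the observations, and postpone stopping to the next of these times. This can only increase $\mathcal D$. The observation in one block consists of $m$ labels and the final profile. Given the past, the labels come from one of finitely many $m$-step rules.

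Let $d(x)$ be the largest divergence of a block started at $x$, over the rules allowed in the family. The chain rule, and (2) for the chain sampled every $m$ steps, give $\mathcal D\le\mu_1(d)E_1T/m+O(1)$. By Lemma 1(a),
$$\rho\le\frac{\mu_1(d)}{mI}.\tag{9}$$
As $\epsilon\to0$, we have $\mu_1\to\mu_0$ and $2d(x)/\epsilon^2\to\Phi(x)$. Here $\Phi(x)$ is the maximum over rules of $\sum_z\dot P(z)^2/P_0(z)$, with $z$ ranging over block observations.

For $x\ne0$, the quantity $\Phi(x)$ is at most the Fisher information of the whole path. That is $N-1+o(1)$, because at each later step the chain is away from $0$ with probability $O(\tau)$.

**Blocks started at 0.** Call a path $\omega=(\omega_1,\dots,\omega_m)$ with observation $z$ *negligible* if $\dot P(\omega)^2/P_0(z)=O(\tau^2)$. An informative transition with exponent $e$ contributes $\tau^{-e/2}$ to $\dot P(\omega)/P_0(\omega)$. Every other transition contributes $O(\tau)$.

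Paths without informative transitions are therefore negligible. A path with largest exponent $e$ and at least three nonzero entries has probability at most $\tau^{e+2}$, so it is negligible too.

Each remaining path has exactly two nonzero entries $x\ne y$, at positions $j$ and $j+1$. It satisfies
$$P_0(\omega)\sim\tau^{1+e(x,y)},\qquad \dot P(\omega)^2/P_0(\omega)\sim\tau.$$
Such a path is negligible if another path has the same observation and probability $\Omega(\tau^{e(x,y)})$. For $j\le m-2$, this happens in each of the following cases.

1. The profile $x$ shares its class with $0$ at step $j$. Replace $x$ by $0$.
2. The profile $y$ shares its class with $0$ at step $j+1$. Replace $y$ by $0$.
3. A pair with a smaller exponent receives the same two labels. Substitute that pair.
4. The classifier is fixed and $x,y$ share a class. Replace $y$ by $x$, which gives probability $\sim\tau^2$.

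Each replacement preserves all later labels, since the rule depends only on earlier labels. So for each $j\le m-2$ at most $M$ paths are left, where $M=(C-1)^2$ for adaptive rules and $M=(C-1)(C-2)$ for fixed ones. For $j=m-1$ there are at most $N^2$ paths.

Apply the triangle inequality in $\ell^2(1/P_0(z))$ to the finitely many negligible paths, and Cauchy–Schwarz to the others. This gives
$$\sqrt{\Phi(0)}\le O(\tau)+\sqrt{(mM+N^2+o(1))\tau}.$$
Thus $\mu_0(\Phi)\le(mM+2N^2+o(1))\tau$. By (8) and (9), the worst-case efficiency is at most $(M+2N^2/m)/(N(N-1))$. Let $m\to\infty$. ∎

### A.5 Proof of Theorem 4

Normalize $\|A\|=1$. The *mass* of a set of entries is the sum of their squares.

**Step 1: The term $C^2/n^2$.** Give $C-1$ random indices their own classes and pool the rest. Each entry is a cell with probability at least $(C-1)(C-2)/(n(n-1))$. So some fixed design has total energy at least $(C-1)(C-2)/n^2$.

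**Step 2: Three classes.** We claim that if an $s_0\times t_0$ submatrix has mass $m_0>0$, then some fixed design using three classes has energy at least $2^{-12}m_0/\sqrt{s_0t_0}$.

Inside that submatrix, choose an $s\times t$ submatrix of mass $m$ that maximizes $m/\sqrt{st}$. By symmetry, assume $t\le s$. Let $r_x$ be its row norms. By maximality, any $j$ of its rows have mass at most $m\sqrt{j/s}$.

Fewer than $s/4$ rows have $r_x^2>4m/s$, so these rows have mass at most $m/2$. The other rows give
$$\sum_xr_x\ge\frac{m/2}{2\sqrt{m/s}}=\frac{\sqrt{ms}}4.$$
For random signs $\sigma_y$ on the $t$ columns, Khintchine's inequality gives $E|\sum_yA_{xy}\sigma_y|\ge r_x/2$. So there are row signs and column signs for which the signed sum of the submatrix is at least $\sqrt{ms}/8$.

One of the four rectangles defined by these signs, say $U\times U'$, has absolute sum at least $\sqrt{ms}/32$. Its energy is at least
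$$2^{-10}m/t\ge2^{-10}m/\sqrt{st}\ge2^{-10}m_0/\sqrt{s_0t_0}.$$
Split $U$ and $U'$ along $U\cap U'$. One of the at most four resulting rectangles has at least a quarter of this energy. Its two sides are equal or disjoint, so it is a cell of a fixed design using three classes. This proves the claim.

Step 1, and the claim applied to the whole matrix, give a valid $\gamma(C)>0$ for every $C\ge3$. It remains to obtain energy $(2-o(1))\ln C/n$ with a fixed design, and $(1-o(1))C/n$ with a general one. From now on $C$ is large, and all $o(1)$ terms are uniform in $n\ge C$ and in $A$.

**Step 3: Removing heavy rows and columns.** Let $\eta=1/\ln C$. Write $r_x^2$ for the mass of row $x$ of $A$. Write $m_y$ and $s_y$ for the mass and the sum of column $y$. In two cases a fixed design already has energy at least $C/n$, which proves both remaining bounds.

- Some set of at most $3n/C^3$ rows, or columns, has mass at least $\eta$. Step 2 then gives energy at least $2^{-12}\eta C^{3/2}/(\sqrt3\,n)\ge C/n$.
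- More than $2n/C^3$ columns have $s_y^2>C^4/n$. Then a set $U$ of more than $n/C^3$ of them have sums of the same sign. The rectangle $[n]\times U$ has energy at least $|U|C^4/n^2\ge C/n$, so the classes $U,U^c$ suffice.

Assume that neither case holds. Call row $x$ *light* if $r_x^2\le C^3/n$. Call column $y$ *light* if $m_y\le C^3/n$ and $s_y^2\le C^4/n$. At most $3n/C^3$ rows, and at most $3n/C^3$ columns, fail to be light. So the light rows have mass at least $1-\eta$, and so do the light columns.

Put $G=\lceil50\ln^2C\rceil$. A positive interval with endpoint ratio at most $C^{21}$ can be cut into at most $G$ *bins*, each with endpoint ratio at most $1+\eta$.

**Step 4: The term $2\ln C/n$.** Let $h=\lceil\ln^2C\rceil$. Split the columns into blocks $U_1,\dots,U_h$ whose sizes differ by at most one. With independent uniform signs $\sigma_y$, define $v_x\in\mathbb R^h$ by
$$v_x(j)=|U_j|^{-1/2}\sum_{y\in U_j}\sigma_yA_{xy},\qquad Y_x=|v_x|^2.$$
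Then $EY_x=(1+o(1))hr_x^2/n$ and $EY_x^2\le3(EY_x)^2$. For a light row, this gives $EY_x^2\le12h^2C^6/n^4$.

Keep the light rows with $C^{-1}\le n^2Y_x\le C^8$. Using $E[Y\,\mathbb I_{\{Y>t\}}]\le EY^2/t$, we get
$$E\sum_{x\text{ kept}}Y_x\ge(1-o(1))\frac hn-\frac1{Cn}-\frac{12h^2}{C^2n}=(1-o(1))\frac hn.$$
Fix signs for which the sum is at least its mean.

Let $N=\lfloor C/(4hG)\rfloor$, so that $\ln N\sim\ln C$ and $\ln N=o(h)$. Draw $N$ independent standard Gaussian vectors in $\mathbb R^h$. With probability $1-o(1)$, all have length at most $\sqrt h+2\sqrt{\ln N}=(1+o(1))\sqrt h$. For any given unit vector, the largest inner product with them is at least $(1-o(1))\sqrt{2\ln N}$ with probability $1-o(1)$.

Normalize the Gaussian vectors to unit *codewords*. For a common number $\chi=(2-o(1))\ln C/h$, each kept row has, with probability $1-o(1)$, a codeword $w$ such that
$$\langle v_x,w\rangle\ge\sqrt{\chi Y_x}.$$
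By averaging, we can fix codewords for which the kept rows that have such a codeword satisfy $\sum Y_x\ge(1-o(1))h/n$.

Assign one such codeword to each of these rows. Group the rows by codeword and by the bin of $Y_x$, and put all other rows into one extra group. Group the columns by block and sign. Let $\mathcal G$ be the fixed design given by the common refinement of these two partitions of $[n]$. It has at most $2h(GN+1)\le C$ classes.

For a row group $a$ with codeword $w$, define
$$\phi_a(x,y)=\mathbb I_{\{x\in a\}}\frac{w(j)\sigma_y}{\sqrt{|a||U_j|}}\qquad(y\in U_j).$$
These matrices are orthonormal and constant on the cells of $\mathcal G$. Moreover,
$$\langle A,\phi_a\rangle^2=\frac1{|a|}\Big(\sum_{x\in a}\langle v_x,w\rangle\Big)^2\ge\frac\chi{1+\eta}\sum_{x\in a}Y_x.$$
Bessel's inequality gives $\|A_{\mathcal G}\|^2\ge(1-o(1))\chi h/n=(2-o(1))\ln C/n$.

**Step 5: The term $C/n$.** Now let $h=C-4G-2\sim C$. We will choose base classes $a_0,a_1,\dots,a_h$, and intervals $\Lambda_1,\dots,\Lambda_h$ with endpoint ratios at most $C^{21}$. For $j\ge1$, put $V_{jy}=\sum_{x\in a_j}A_{xy}$.

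Form $\mathcal B_{a_j}$ from $\mathcal A$ by cutting each of $a_0$ and $a_j$ into at most $2G+1$ parts. Indices $y$ with $V_{jy}^2\in\Lambda_j$ are grouped by the sign of $V_{jy}$ and the bin of $V_{jy}^2$. The other indices form one part. Let $\mathcal B_{a_0}=\mathcal A$.

This design uses at most $h+4G+1\le C$ classes. Its cells inside $a_j\times(a_0\cup a_j)$ have total energy at least
$$\frac1{(1+\eta)|a_j|}\sum_{y\in a_0\cup a_j}V_{jy}^2\,\mathbb I_{\{V_{jy}^2\in\Lambda_j\}},\tag{10}$$
which we read as zero if $a_j$ is empty.

*Case $n\le C^{20}$.* Let $a_1,\dots,a_h$ be singletons holding the $h$ rows of largest mass. For $a_j=\{x\}$, take $\Lambda_j=[\eta r_x^2/n,\ r_x^2]$, ignoring zero rows. The entries of row $x$ whose squares fall outside $\Lambda_j$ have mass at most $\eta r_x^2$. Its entries in columns outside $a_0\cup a_j$ are cells already. So the total energy is at least $\frac{1-\eta}{1+\eta}\cdot\frac hn$.

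*Case $n>C^{20}$.* Let $\tau=\eta/h$. Independently assign each index to one of $a_1,\dots,a_h$, with probability $\tau$ each, and otherwise to $a_0$. Take $\Lambda_j=[C^{-2}/n,\ C^{10}/n]$.

The variable $V_{jy}$ has mean $\tau s_y$ and variance $\tau(1-\tau)m_y$. Its fourth central moment is at most $(\tau+3\tau^2)m_y^2\le m_y^2$. For a light column, it follows that $EV_{jy}^4\le16C^8/n^2$.

Let $\Sigma_j=\sum_{y\in[n]}V_{jy}^2\,\mathbb I_{\{V_{jy}^2\in\Lambda_j\}}$. Truncating as in Step 4 gives
$$E\Sigma_j\ge\tau(1-\tau)(1-\eta)-17C^{-2}=(1-o(1))\tau.$$
We always have $\Sigma_j\le C^{10}$, and Chebyshev's inequality gives
$$\Pr\big(|a_j|>(1+\eta)\tau n\big)\le\frac1{\eta^2\tau n}\le C^{-18}.$$
So the lower bound $(1-o(1))\tau$ still holds after restricting to the event $|a_j|\le(1+\eta)\tau n$.

Given $a_j$, all the $V_{jy}$ are determined, and each $y\notin a_j$ lies in $a_0$ with probability at least $1-\eta$. Hence (10) has expectation at least $(1-o(1))/n$. Summing over $j$ shows that some assignment has energy at least $(1-o(1))C/n$. ∎

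### A.6 Proof of Theorem 5

Let $n$ be a multiple of 3. Let $A'$ have entries $1$, $-1$ and $0$ when $y-x$ is congruent to $1$, $-1$ and $0$ modulo 3, and rescale it to norm 1. It is constant on the cells of the fixed design given by the residue classes.

The matrix $A'$ is antisymmetric with zero row sums. So for every set $a$,
$$A'(a\times a)=0,\qquad A'(a\times a^c)=0.$$
Its projection on every fixed two-class design therefore vanishes.

The argument for (5) and (6) also applies with $\kappa=1$, where $A^w=A$. After rescaling, it gives a matrix $A''$ with norm 1 and zero row sums such that $\|A''_{\mathcal G}\|\to0$ as $n\to\infty$, uniformly over fixed designs using $C_0$ classes. Taking the residue design shows that $\langle A',A''\rangle\to0$.

Put $A=\sqrt\beta\,A'+\sqrt{1-\beta}\,A''$. Let $q_C$ be the maximum of $\|A_{\mathcal G}\|^2/\|A\|^2$ over fixed designs using $C$ classes. Then $q_2\to0$, and $q_C\to\beta$ for $3\le C\le C_0$. Fix $n\ge C_0$ so that each $q_C$ is within $\zeta/2$ of its limit.

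Finally, let $P_0(x,y)=1/n$ and $P_1(x,y)=(1+\epsilon A_{xy})/n$, and let $\epsilon\to0$. The pair is $\kappa$-balanced with $\kappa\to1$. Also $A^w\to A$, and $B(x,y)=\epsilon\mu_1(x)A_{xy}$ gives $nB/\epsilon\to A$. By Proposition 1 and Lemma 2, both $\rho_{\rm qs}$ and $\rho_{\rm fix}$ tend to $q_C$. Any sufficiently small $\epsilon>0$ gives the required pair. ∎
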